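# The Limits of Stateless Local Optimizers in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to reduce model inconsistency in decentralized federated learning (DFL) is to keep gossip averaging and replace the local optimizer, as DFedSAM does with sharpness-aware minimization (SAM). We determine how much this can gain. We study deterministic local optimizers that keep no memory between rounds, are the same in every round, and commute with rigid motions, for $m\ge4$ clients in dimension greater than $m$. Let $L$ be the smoothness, $\beta$ the heterogeneity, $\Delta$ the initial gap, and $\kappa$ an explicit network constant, assumed positive.

First, suppose that all clients share one such optimizer and that every fixed point of the resulting method is $\epsilon$-stationary, for small $\epsilon$. The optimizer may know its entire loss and use unlimited computation. We prove that, on losses that are bounded below and $\beta/4$-Lipschitz, it must be an approximate gradient step with step size at most $7\epsilon/(\kappa L\beta)$. It therefore needs $\kappa L\beta\Delta/(64\epsilon^3)$ rounds even on a convex problem with identical clients.

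Second, for optimizers that query gradients and move within a bounded distance, we drop the sharing and fixed-point assumptions. On each fixed network, their optimal worst-case round complexity is $(\frac{3\sqrt3}{2}+o(1))\,\kappa L\beta\Delta/\epsilon^3$ as $\epsilon\to0$. With exact gradients, one unnormalized SAM step per round attains it.

## 1 Introduction

In decentralized federated learning (DFL), $m$ clients train a model without a server. In each round, every client runs an optimizer on its own loss, and then neighbors average their models. Heterogeneous losses pull the models apart, and gossip on a sparse graph removes only part of the disagreement. The clients thus evaluate gradients at different points, which biases the averaged model.

Shi et al. (2023) proposed two remedies. DFedSAM uses SAM (Foret et al., 2021) as the local optimizer, and DFedSAM-MGS also performs $Q$ gossip steps per round. Both methods are stateless: a client carries nothing from one round to the next except its model. In their stated convergence rate, the topology enters only through a term of order $T^{-3/2}$, where $T$ is the number of rounds.

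**Motivation.** SAM is one choice among many. A client could use momentum, a proximal step, a Newton method, or a global search of its loss. Lower bounds for particular algorithms do not cover these choices. Lower bounds for unrestricted algorithms cannot detect the cost of being stateless. We therefore ask: *what is the best that any stateless local optimizer can do on a given network?*

The answer is governed by one geometric quantity. In steady state, the vector from a client to the averaged model has a component along the client's gradient and a component orthogonal to it. An ascent step, as in SAM, can compensate for the first. The second depends on the other clients, and by symmetry a stateless client cannot know its direction. Its worst-case average size, per unit of step length, is our network constant $\kappa$.

**Contribution.** We consider deterministic, stateless, time-invariant optimizers that commute with rigid motions, with $m\ge4$, dimension $d>m$ and $\kappa>0$.

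- We prove a rigidity theorem (Theorem 4.6). A shared optimizer whose fixed points are all $\epsilon$-stationary, for small $\epsilon$, must take a short approximate gradient step on every loss that is bounded below and $\beta/4$-Lipschitz. There is no oracle or computational restriction. The resulting $\Omega(\kappa L\beta\Delta/\epsilon^3)$ bound is tight up to a universal constant as $\epsilon\to0$.
- For gradient-based optimizers of bounded reach, we find the asymptotic minimax round complexity on every such network, including its constant (Theorem 4.9). Clients may use different optimizers and arbitrarily many local steps.
- We compute $\kappa$ on transitive networks. On the ring and torus of Section 5, no optimizer in the latter class improves the asymptotic complexity of one plain gradient step by more than a factor of about two. The same theorem shows that Theorem 4.5 of Shi et al. cannot hold as stated (Remark 4.11).

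## 2 Related Work

**Decentralized federated learning.** Sun et al. (2022) analyze decentralized FedAvg with momentum. The upper bound of Koloskova et al. (2020) for decentralized SGD contains a heterogeneity term of order $L\beta\Delta/((1-\lambda)\epsilon^3)$, where $1-\lambda$ is the spectral gap. Takezawa et al. (2026) refine the analysis using the whole spectrum, and Versini et al. (2026) expand the stationary bias to first order in the step size.

**Sharpness-aware minimization.** Andriushchenko and Flammarion (2022) study the unnormalized form of SAM that we use in the upper bound. Zhu et al. (2023) show that decentralized SGD itself behaves like an average-direction version of SAM. Our results concern optimization error and make no claim about generalization.

**Lower bounds.** Koloskova et al. (2020), Woodworth et al. (2020) and Patel et al. (2024) prove heterogeneity lower bounds for decentralized or local SGD. Charles and Konečný (2021) quantify a trade-off between speed and accuracy for a parametric family of local updates on quadratics. For first-order methods with memory, the known lower bound is of order $L\Delta/(\epsilon^2\sqrt{1-\lambda})$ gossip steps on worst-case graphs (Lu and De Sa, 2021; Yuan et al., 2022). With exact gradients, memory does achieve the exponent $\epsilon^{-2}$ (Tang et al., 2018).

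The closest results are two impossibility theorems. Qu and Li (2018) rule out linear convergence for a class of memoryless first-order methods. Sundararajan et al. (2019) rule out exact convergence for single-state methods in a linear time-invariant family. We allow nonlinear, discontinuous optimizers with full knowledge of their losses, and we obtain matching quantitative bounds on each network.

## 3 Methodology

### 3.1 Problem Setting

The clients minimize
$$
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d .
$$
Throughout, $m\ge4$ and $d\ge m+1$. Gradients are exact, so our lower bounds also constrain any stochastic guarantee that includes the noiseless case.

Let $W$ be a gossip matrix and $M=W^Q$. One round is
$$
x_i^{t+1}=\sum_{j=1}^m M_{ij}\,A_j(f_j,x_j^t), \tag{1}
$$
where $A_j$ is the optimizer of client $j$. Following Shi et al., we evaluate the averaged model $\bar x^t=\frac1m\sum_i x_i^t$. The *number of rounds* is the first $t$ with $\|\nabla f(\bar x^t)\|\le\epsilon$.

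**The challenges.** Two difficulties arise when the optimizer is not specified.

- *Unlimited local computation.* A client that knows its entire loss could recognize a hard instance, so hiding coordinates is of no use.
- *Arbitrarily many queries.* For the exact constant, the hard instance must resist all queries from the first round onward, while staying consistent with step sizes that depend discontinuously on the gradient norm.

### 3.2 Stateless Local Optimizers

**Definition 3.1** (Local optimizer). A local optimizer is a map $(h,x)\mapsto A(h,x)\in\mathbb R^d$, defined on $L$-smooth losses $h$, such that
$$
A(h\circ U^{-1},Ux)=U A(h,x)
$$
for every isometry $U$ of $\mathbb R^d$. Its *step* is $x-A(h,x)$. It may be tuned to $\epsilon$, the network and all problem parameters.

**Definition 3.2** (Gradient-based optimizer). A local optimizer is gradient-based if it makes finitely many queries
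$$
g_k=\nabla h\big(x+q_k(g_1,\dots,g_{k-1})\big),\qquad q_1=0,
$$
and returns $x-s(g_1,\dots,g_K)$, where the maps $q_k$ and $s$ commute with orthogonal maps. It has *reach* $R$ if $\|q_k\|,\|s\|\le R$ whenever all answers have norm at most $\beta$.

Neither definition requires continuity. Definition 3.2 includes any number of gradient, SAM, extragradient or norm-clipped steps, and momentum that is reset in each round. Definition 3.1 also includes Newton steps and exact proximal steps. Coordinatewise methods such as Adam are not covered.

Our upper bound uses one unnormalized SAM step with coefficients $c\in\mathbb R^m$:
$$
A_i(h,x)=x-\eta\nabla h\big(x+\eta c_i\nabla h(x)\big). \tag{2}
$$

## 4 Convergence Analysis

We first state the definitions and assumptions. All proofs are in Appendix A.

**Definition 4.1** (Gossip and Green matrices). The matrix $W$ is symmetric and doubly stochastic, with $\lambda=\|W-P\|<1$, where $P=\mathbf1\mathbf1^\top/m$. Its Green matrix for $Q$ gossip steps is
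$$
G=\sum_{k\ge1}(M-P)^k .
$$
Let $\gamma_+$ and $\gamma_-$ be the largest and smallest eigenvalues of $G$ on $\mathbf1^\perp$. We call $W$ *transitive* if it commutes with a transitive group of permutation matrices.

**Definition 4.2** (Network constant). Let $\mathcal B$ be the set of matrices $B$, with any number of columns, whose rows $b_1,\dots,b_m$ satisfy $\|b_i\|\le1$ and $\sum_i b_i=0$. Put
$$
d_i(B)=\operatorname{dist}\big((GB)_i,\mathbb Rb_i\big),\qquad \bar d(B)=\frac1m\sum_i d_i(B),
$$
$$
\kappa=\sup_{B\in\mathcal B}\bar d(B),\qquad
\kappa(c)=\sup_{B\in\mathcal B}\frac1m\sum_i\|(GB)_i-c_ib_i\| .
$$

**Assumption 4.3** (Smoothness and heterogeneity). Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(x)-\nabla f(x)\|\le\beta$ for all $i$ and $x$.

An *instance* consists of losses satisfying Assumption 4.3 and $f(0)-\inf f\le\Delta$. All clients start at $0$.

**Definition 4.4** (Soundness). Let $\mathcal H$ be either the class of $L$-smooth functions that are bounded below, or its convex subclass. An optimizer used by all clients is *$\epsilon$-sound on $\mathcal H$* if, for all $f_1,\dots,f_m\in\mathcal H$ satisfying Assumption 4.3, every fixed point of (1) has $\|\nabla f(\bar x)\|\le\epsilon$.

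An optimizer that always reaches accuracy $\epsilon$ from arbitrary initial models is sound.

**Proposition 4.5.** The network constant has the following properties.

1. $\kappa=\min_c\kappa(c)$, and some constant vector $c$ has $\kappa(c)\le2\kappa$.
2. $(\gamma_+-\gamma_-)/(4m)\le\kappa\le(\gamma_+-\gamma_-)/2\le\|G\|$.
3. If $W$ is transitive, then $\kappa=(\gamma_+-\gamma_-)/2$, and $c_i=(\gamma_++\gamma_-)/2$ is optimal.

Thus $\kappa=0$ only when all non-unit eigenvalues of $W^Q$ coincide, as for exact averaging. From now on we assume $\kappa>0$.

**Theorem 4.6** (Rigidity). *Let $\epsilon\le\beta/(8m)$, or let $W$ be transitive and $\epsilon\le\beta/32$. Let $A$ be any local optimizer that is $\epsilon$-sound on $\mathcal H$. Then there is a number $\eta$ with*
$$
0<|\eta|\le\frac{7\epsilon}{\kappa L\beta}
$$
*and the following property. For every $h\in\mathcal H$ with Lipschitz constant $\mu\le\beta/4$ and every $x$, we have $A(h,x)=x-\eta g$, where*
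$$
\|g-\nabla h(x)\|\le 7\epsilon\,\|G\|/\kappa,\qquad \|g\|\le\mu+\tfrac52\epsilon .
$$

**Corollary 4.7.** *Assume in addition that $\epsilon^2\le L\Delta/2$. There is one convex instance with $f_1=\dots=f_m$ on which every $\epsilon$-sound local optimizer needs at least $\kappa L\beta\Delta/(64\epsilon^3)$ rounds.*

Any client could solve this instance alone. An optimizer that did so quickly would have a bad fixed point on some heterogeneous problem.

**Theorem 4.8** (Upper bound). *Fix $W,Q,c,L,\beta,\Delta$ and $C_0>0$. There are $C,\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $T\le C_0\eta^{-3}$, method (2) satisfies*
$$
\frac1T\sum_{t<T}\|\nabla f(\bar x^t)\|^2\le\frac{\Delta+C\eta}{\eta T}+\big(\eta L\beta\,\kappa(c)\big)^2
$$
*on every instance. Its fixed points satisfy $\|\nabla f(\bar x)\|\le\eta L\beta\,\kappa(c)+O(\eta^2)$, uniformly under Assumption 4.3.*

Take $\eta=\epsilon/(\sqrt3L\beta\kappa(c))$. The number of rounds is then at most
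$$
\Big(\frac{3\sqrt3}2+o(1)\Big)\frac{\kappa(c)L\beta\Delta}{\epsilon^3}. \tag{3}
$$
For the constant vector in Proposition 4.5(1), the optimizer is shared and is $\epsilon$-sound for small $\epsilon$. Hence Corollary 4.7 is tight up to a universal factor as $\epsilon\to0$.

**Theorem 4.9** (Exact complexity). *Fix $W,Q,L,\beta,\Delta$ and any $R>0$. Let $T^*(\epsilon)$ be the smallest worst-case number of rounds achieved by gradient-based optimizers $A_1,\dots,A_m$ of reach $R$. They need not be equal or sound. Then*
$$
\lim_{\epsilon\to0}\epsilon^3\,T^*(\epsilon)=\frac{3\sqrt3}{2}\,\kappa L\beta\Delta .
$$

**Remark 4.10** (Multiple gossip steps). Suppose that $W$ has a non-unit eigenvalue of modulus $\lambda_*<\lambda$. The map $z\mapsto z/(1-z)$ has slope at least $1/4$ on $(-1,1)$, so
$$
\kappa\ge(1-\lambda_*/\lambda)\lambda^Q/(16m).
$$
Corollary 4.7 holds for every $Q$. On a fixed such network, a sound optimizer can therefore attain the centralized order $\epsilon^{-2}$ only if $Q\ge\log(1/\epsilon)/\log(1/\lambda)-O(1)$.

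**Remark 4.11** (The stated bound for DFedSAM). In Theorem 4.5 of Shi et al., take $L=\beta=\Delta=1$, one local step, no noise, step size $\eta=T^{-1/3}$ and radius $\rho=\eta^2$. On every fixed network, the stated bound is at most
$$
(1+o(1))\big(2/(\eta T)+8\eta^2\big)=(10+o(1))T^{-2/3}.
$$
This would give $T^*(\epsilon)\le(10^{3/2}+o(1))\epsilon^{-3}$, which contradicts Theorem 4.9 whenever $\kappa\ge13$. The topology must enter the squared gradient norm at order $\eta^2$, whereas with these parameters their bound places it at order $\eta^3$.

## 5 Topology-aware Complexity

Proposition 4.5(3) gives $\kappa$ from the spectrum. Table 1 evaluates it for 100 clients, with equal weights on each client and its neighbors.

**Table 1.** Network constants, rounded.

| Topology | $Q$ | $\gamma_+$ | $\gamma_-$ | $\kappa$ | $\lVert G\rVert/\kappa$ |
|---|---|---|---|---|---|
| Ring | 1 | 759.2 | −0.25 | 379.7 | 2.00 |
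| Ring | 4 | 189.4 | 0.00 | 94.7 | 2.00 |
| $10\times10$ torus | 1 | 12.09 | −0.375 | 6.23 | 1.94 |
| $10\times10$ torus | 4 | 2.67 | 0 | 1.34 | 2.00 |

A plain gradient step is (2) with $c=0$, and $\kappa(0)\le\|G\|$. By (3) and Theorem 4.9, the last column bounds the asymptotic worst-case speedup available from any gradient-based optimizer of bounded reach. On these networks, changing the local optimizer gains at most a factor of about two. Raising $Q$ from one to four gains a factor of at least four in rounds.

## 6 Conclusions and Future Work

For the stateless optimizers studied here, heterogeneity forces order $\kappa L\beta\Delta/\epsilon^3$ rounds. Under soundness, unlimited local computation does not avoid this cost. Among gradient-based optimizers of bounded reach, one unnormalized SAM step is asymptotically optimal.

Two of the restrictions are necessary. Memory permits order $\epsilon^{-2}$, and a time-varying optimizer can idle to simulate a larger $Q$. We do not know whether the bound extends to randomized or coordinatewise optimizers. The exact constant for sound optimizers with full knowledge of their losses also remains open.

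## A Proofs of the Convergence Results

Matrices of models, steps and gradients have one row per client. We use $PG=GP=0$ and $(M-P)(G+I)=G$.

### A.1 Preliminary Lemmas

**Proof of Proposition 4.5.** (1) The Gram matrices $\Gamma=BB^\top$ with $B\in\mathcal B$ form the compact convex set $\{\Gamma\succeq0:\Gamma_{ii}\le1,\ \Gamma\mathbf1=0\}$. Define
$$
\Psi(\Gamma,c)=\frac1m\sum_i\big(e_i^\top(G-c_iI)\Gamma(G-c_iI)e_i\big)^{1/2}.
$$
This function is continuous, concave in $\Gamma$ and convex in $c$. The minimax theorem (Sion, 1958) allows the two optimizations to be exchanged when one of the convex domains is compact. Hence
$$
\kappa=\max_\Gamma\inf_c\Psi=\inf_c\kappa(c).
$$
The last infimum is attained because $\Psi(I-P,c)\to\infty$ as $\|c\|\to\infty$.

Let $c$ be optimal. Since the rows of $GB$ sum to zero, $\|\frac1m\sum_ic_ib_i\|\le\kappa$ for all $B\in\mathcal B$. Take scalars $b_i=1$ on the $\lfloor m/2\rfloor$ largest entries of $c$, $b_i=-1$ on the $\lfloor m/2\rfloor$ smallest, and $b_i=0$ on any remaining entry. Then $\frac1m\sum_i|c_i-c_*|\le\kappa$ for a median $c_*$, and so $\kappa(c_*\mathbf1)\le2\kappa$.

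(2) For $c_i=(\gamma_++\gamma_-)/2$, Cauchy–Schwarz gives $\kappa(c)\le(\gamma_+-\gamma_-)/2$. Taking for $B$ an eigenvector with largest entry of modulus one gives $\kappa(c_*\mathbf1)\ge|\gamma_\pm-c_*|/m$. Combining this with (1) gives the lower bound.

(3) Assume $\gamma_+>\gamma_-$. The projectors onto the two extreme eigenspaces in $\mathbf1^\perp$ have constant diagonals, by transitivity. Scale each so that its rows have squared norm $1/2$, and place them side by side to form $B$. Then $b_i=(p_i,p_i')$ is a unit vector and $(GB)_i=(\gamma_+p_i,\gamma_-p_i')$. Thus every $d_i(B)$ equals $(\gamma_+-\gamma_-)/2$. ∎

Part (3) is a rowwise version of the classical half-spread identity of Björck and Thomée (1963).

**Lemma A.1.** *The supremum defining $\kappa$ is unchanged if $B$ is required to have rank $m-1$. Moreover, some $B\in\mathcal B$ has unit rows and $\bar d(B)\ge\sqrt{8/9}\,\kappa$.*

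*Proof.* Appending columns to $B$ cannot decrease any $d_i(B)$. Let $B$ be optimal. For the first claim, use $[\sqrt{1-\delta}\,B,\ \sqrt\delta\,(I-P)]$ and let $\delta\to0$.

For the second, append to $\sqrt{8/9}\,B$ planar vectors of lengths $(1-\frac89\|b_i\|^2)^{1/2}\in[\frac13,1]$. Since $m\ge4$, no length exceeds the sum of the others. The vectors can therefore be chosen to sum to zero. ∎

**Lemma A.2.** *Let $A$ be $\epsilon$-sound on $\mathcal H$, and let $h_1,\dots,h_m\in\mathcal H$ be $\beta/2$-Lipschitz. Let $S$ have rows $s_i=-A(h_i,0)$. If $\sum_is_i=0$, then*
$$
\Big\|\frac1m\sum_i\nabla h_i\big((GS)_i\big)\Big\|\le\epsilon .
$$

*Proof.* Put $X=-GS$ and $f_i=h_i(\cdot-x_i)$. These losses satisfy Assumption 4.3. By equivariance under translations, client $i$ takes the step $s_i$ at $x_i$. Since $PS=0$,
$$
M(X-S)=-(M-P)(G+I)S=X.
$$
So $X$ is a fixed point with mean $0$, and soundness applies. ∎

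### A.2 Proof of Theorem 4.6 and Corollary 4.7

Let $H$ be the even function with $H(0)=0$ and $H'(t)=\min\{Lt,\beta/3\}$ for $t\ge0$. Put
$$
\bar\sigma=\frac{2.2\,\epsilon}{L\kappa},\qquad R_0=\frac{\beta}{3L}+2\sqrt m\,\|G\|\bar\sigma .
$$
For orthonormal vectors $n,n'$, define the *reference loss*
$$
h_{n,n'}(x)=H(\langle n,x\rangle+R_0)+H(\langle n',x\rangle).
$$
It is convex, nonnegative, $L$-smooth and $\beta/2$-Lipschitz. Also
$$
\nabla h_{n,n'}(x)=\tfrac\beta3n\quad\text{if }\langle n',x\rangle=0\text{ and }|\langle n,x\rangle|\le2\sqrt m\|G\|\bar\sigma. \tag{4}
$$
The isometry $x\mapsto2\langle n,x\rangle n-x$ preserves this loss, so its step at $0$ is $\sigma n$ for some scalar $\sigma$. By equivariance, $\sigma$ does not depend on $(n,n')$.

If $\sigma=0$, giving every client the same reference loss contradicts Lemma A.2. Thus $\eta:=3\sigma/\beta$ is nonzero.

**Step 1: the reference step is short.** Take $B$ with unit rows from Lemma A.1. Its rows span at most $m-1$ dimensions, so we can place them in $\mathbb R^d$ orthogonally to a unit vector $e$. Write
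$$
\sigma(GB)_i=t_ib_i+|\sigma|d_i(B)\,\nu_i,
$$
where $\nu_i$ is a unit vector orthogonal to $b_i$ and $e$. Give client $i$ the reference loss with $n=b_i$ and $n'=(\nu_i+e)/\sqrt2$. The steps form the matrix $\sigma B$ and sum to zero. The $e$-component in Lemma A.2 gives
$$
\frac1m\sum_i\min\Big\{\frac{L|\sigma|d_i(B)}2,\ \frac{\beta}{3\sqrt2}\Big\}\le\epsilon .
$$
Since $\epsilon\le\beta/(8m)$, no minimum is attained at its second argument. For transitive $W$, use instead the matrix from the proof of Proposition 4.5(3). Its $d_i$ are equal, so $\epsilon\le\beta/32$ suffices. In both cases,
$$
|\sigma|\le\frac{2\epsilon}{L\bar d(B)}\le\bar\sigma,
$$
which proves the bound on $\eta$.

**Step 2: every step is short.** Let $h\in\mathcal H$ be $\mu$-Lipschitz with $\mu\le\beta/4$. By translation, assume $x=0$, and let $s$ be the step on $h$. Put $k=\lfloor m/2\rfloor\ge2$ and $q=(m-k)/k\in[1,\frac32]$. We claim that $\|s\|\le q|\sigma|$.

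Suppose otherwise. Fix $n,n'$ and a plane orthogonal to both. In that plane choose $z_1,\dots,z_k$ that sum to zero and have common length $(\|s\|^2-q^2\sigma^2)^{1/2}$. Give client $i\le k$ a rotated copy of $h$ whose step is $-q\sigma n+z_i$. Give the other clients $h_{n,n'}$.

The steps sum to zero. They are orthogonal to $n'$, and their $n$-components have modulus at most $\frac32\bar\sigma$. Hence (4) applies at every $(GS)_i$. The average gradient in Lemma A.2 then has norm at least
$$
\frac{(m-k)\beta/3-k\beta/4}{m}\ge\frac\beta{24}>\epsilon,
$$
a contradiction.

**Step 3: every step follows the gradient.** We have $k\|s\|\le(m-k)|\sigma|$ and $m-k\ge2$. So a plane containing $s$ contains unit vectors $n_{k+1},\dots,n_m$ with $\sigma\sum_jn_j=-ks$. Let $n'$ be a unit vector orthogonal to that plane. Give the first $k$ clients $h$, and give client $j>k$ the loss $h_{n_j,n'}$.

With $o_i=(GS)_i$, Lemma A.2 and (4) yield
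$$
\Big\|\frac s\eta-\frac1k\sum_{i\le k}\nabla h(o_i)\Big\|\le\frac{m\epsilon}k\le\frac52\epsilon .
$$
Thus $g=s/\eta$ has norm at most $\mu+\frac52\epsilon$. Moreover,
$$
\frac1k\sum_{i\le k}\|o_i\|^2\le\|G\|^2(q^2+q)\sigma^2\le4\|G\|^2\bar\sigma^2 .
$$
By smoothness and $\kappa\le\|G\|$,
$$
\|g-\nabla h(0)\|\le\tfrac52\epsilon+2L\|G\|\bar\sigma\le7\epsilon\|G\|/\kappa .
$$
This proves Theorem 4.6. ∎

For Corollary 4.7, let $\tilde H$ be defined like $H$, with maximal slope $2\epsilon$. Give every client the loss $\tilde H(\langle e_1,x\rangle+\Delta/(2\epsilon)+\epsilon/L)$. Its initial gap is $\Delta$, and its $\epsilon$-stationary points are at distance at least $\Delta/(2\epsilon)$ from $0$. The clients stay equal, and by Theorem 4.6 each round moves them by at most
$$
\tfrac92\epsilon|\eta|\le32\epsilon^2/(\kappa L\beta).
$$
Dividing the distance by this bound proves the corollary. ∎

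### A.3 Proof of Theorem 4.8

For matrices, use $\langle X,Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$ and its norm $|\cdot|$. The constant $C$ may change from line to line, and $\eta$ is sufficiently small.

Let $D=\operatorname{diag}(c)$, and let $\nabla F(X)$ have rows $\nabla f_i(x_i)$. Define
$$
Y^t=X^t+\eta D\nabla F(X^t),\qquad \mathbf g^t=\nabla F(Y^t),
$$
$$
Z^t=(I-P)X^t+\eta G\mathbf g^t,\qquad N^t=Y^t-PX^t+\eta(G-D)\mathbf g^t .
$$
Let $\bar g^t$ be the mean row of $\mathbf g^t$. Put $p_t=\|\nabla f(\bar x^t)\|$ and $e^t=\bar g^t-\nabla f(\bar x^t)$.

**Step 1: the bias.** We omit the index $t$. Smoothness gives $|\nabla F(X)-\mathbf g|\le C\eta|\mathbf g|$. Since $N=Z+\eta D(\nabla F(X)-\mathbf g)$, we obtain
$$
|N|\le|Z|+C\eta^2|\mathbf g|,\qquad
|\mathbf g-\nabla F(PX)|\le L|Y-PX|\le C(\eta|\mathbf g|+|Z|).
$$
The rows of $\nabla F(PX)$ are $\nabla f(\bar x)+\beta b_i$ for some $B\in\mathcal B$. Hence $|\mathbf g|\le C(1+p+|Z|)$. Substituting into $Y-PX=-\eta(G-D)\mathbf g+N$ gives
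$$
\|e\|\le\frac Lm\sum_i\|y_i-\bar x\|\le\eta L\beta\kappa(c)+C(\eta^2+\eta p+|Z|). \tag{5}
$$

The update $X^{t+1}=M(X^t-\eta\mathbf g^t)$ implies
$$
X^{t+1}-X^t=-\eta P\mathbf g^t+(M-I)Z^t,\qquad
Z^{t+1}=(M-P)Z^t+\eta G(\mathbf g^{t+1}-\mathbf g^t). \tag{6}
$$
At a fixed point, $Z=0$ and $\bar g=0$. Then $p=\|e\|$, and (5) proves the claim about fixed points. No constant so far depends on $\Delta$.

**Step 2: bounds along the run.** Put $\Sigma_g=\sum_{t<T}\|\bar g^t\|^2$ and $\Sigma_p=\sum_{t<T}p_t^2$. Both $Y$ and $\mathbf g$ are $C$-Lipschitz functions of $X$, so (6) gives
$$
|Z^{t+1}|\le(\lambda+C\eta)|Z^t|+C\eta^2\|\bar g^t\|.
$$
Since $p_0^2\le2L\Delta$, we have $|Z^0|\le C\eta$. Hence $\sum_{t\le T}|Z^t|^2\le C(\eta^2+\eta^4\Sigma_g)$. Summing the descent inequality for $\bar x^{t+1}=\bar x^t-\eta\bar g^t$ gives
$$
\eta\Sigma_p+\eta(1-L\eta)\Sigma_g\le2\big(f(0)-f(\bar x^T)\big)+\eta\sum_{t<T}\|e^t\|^2. \tag{7}
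$$
Insert (5), use $\eta^3T\le C_0$, and absorb the small multiples of $\Sigma_p$ and $\Sigma_g$. This gives $\eta(\Sigma_p+\Sigma_g)\le C$.

Applied to initial segments, (7) also gives $f(\bar x^t)\le f(0)+C$. So $p_t\le C$ and $|\mathbf g^t|\le C$ for $t\le T$. Consequently,
$$
\sum_{t\le T}|Z^t|^2\le C\eta^2,\qquad
\sum_{t\le T}|N^t|^2+\sum_{t<T}|X^{t+1}-X^t|^2\le C\eta. \tag{8}
$$
The squares of the remainder in (5) also sum to at most $C\eta$. By Cauchy–Schwarz,
$$
\eta\sum_{t<T}\|e^t\|^2\le\eta T\big(\eta L\beta\kappa(c)\big)^2+C\eta. \tag{9}
$$

**Step 3: the sharp constant.** We adapt the potential function of decentralized gradient descent (Yuan et al., 2016; Zeng and Yin, 2018). Let
$$
\mathcal V_t=\frac1m\sum_if_i(y_i^t)+\frac\eta2\langle\mathbf g^t,(G-D)\mathbf g^t\rangle-\langle\mathbf g^t,N^t\rangle .
$$
By Step 2, $\mathcal V_t=f(\bar x^t)+O(\eta)$. The matrix $G-D$ is symmetric, and $Y+\eta(G-D)\mathbf g-N=PX$. Expanding each term of $\mathcal V_{t+1}-\mathcal V_t$ therefore gives
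$$
\mathcal V_{t+1}-\mathcal V_t=-\eta\|\bar g^t\|^2-\langle\mathbf g^{t+1}-\mathbf g^t,N^{t+1}\rangle+O(|X^{t+1}-X^t|^2).
$$
Summing and using (8), we get $\eta\Sigma_g=f(0)-f(\bar x^T)+O(\eta)$. Substituting this and (9) into (7) gives
$$
\eta\Sigma_p\le\Delta+\eta T\big(\eta L\beta\kappa(c)\big)^2+C\eta .
$$
Dividing by $\eta T$ completes the proof. ∎

### A.4 Proof of Theorem 4.9

The upper bound is (3) with an optimal $c$, since that method has reach $O(\epsilon)$. We prove the lower bound.

Fix $0<L'<L$ and $0<\Delta'<\Delta$. By Lemma A.1 and scaling, choose $B$ of rank $m-1$ whose rows $b_i\in\mathbb R^{m-1}$ sum to zero, with $r_i=\|b_i\|<\beta$ and with $\bar d=\bar d(B)>0$ arbitrarily close to $\beta\kappa$.

Take any sequence $\epsilon\to0$, with optimizers that succeed within $T(\epsilon)<\infty$ rounds. It suffices to find a subsequence along which
$$
\liminf\epsilon^3T(\epsilon)\ge\tfrac{3\sqrt3}2L'\bar d\,\Delta'. \tag{10}
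$$
All asymptotic estimates below are uniform in space and time. We use three facts.

1. If all answers to a client equal a vector $g$ of norm $r_i$, equivariance puts its queries on the line $x+\mathbb Rg$. Its step is $\eta_ig$, where $\eta_i$ does not depend on the direction of $g$ and $|\eta_i|r_i\le R$.
2. While all answers have norm at most $\beta$, every query is within $R_1-1$ of the averaged model, where $R_1=1+\sqrt mR/(1-\lambda)$.
3. Up to scaling, $\sum_i b_i=0$ is the only linear relation among the $b_i$. They are thus nonzero and not all parallel, so the spaces $b_i^\perp$ together span $\mathbb R^{m-1}$. By the implicit function theorem, whenever $r_i'\to r_i$ and $y\to0$, there are unit vectors $n_i\to b_i/r_i$ with $\sum_ir_i'n_i=y$.

Let $\psi$ vanish on $(-\infty,0]$ and have $\psi'(t)=\min\{t,1\}$ for $t\ge0$. Then $\psi(t)\ge t-\frac12$.

Put $\eta=\max_i|\eta_i|$. Pass to a subsequence on which either $\eta=0$, in which case set $\theta=0$, or $\eta_i/\eta\to\theta_i$ for all $i$.

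**Step 1: the step sizes agree asymptotically.** Suppose $\theta\ne\mathbf1$. We find a unit vector $e$ and vectors $g_i$ such that
$$
\|g_i\|=r_i,\qquad\frac1m\sum_ig_i=2\epsilon e,\qquad\Big\langle e,\sum_i\eta_ig_i\Big\rangle\le0 .
$$
If $z=\sum_i\theta_ib_i\ne0$, take $e=-z/\|z\|$ and apply Fact 3. If $z=0$, then $\theta$ is constant, so all $\eta_i\le0$ eventually. In that case take $e$ orthogonal to $\mathbb R^{m-1}$ and $g_i=2\epsilon e+(r_i^2-4\epsilon^2)^{1/2}n_i$, again using Fact 3.

For small $\epsilon$, the losses
$$
f_i(x)=\langle g_i,x\rangle+2\epsilon\,\psi(-\langle e,x\rangle-R_1)
$$
form an instance. By induction and Fact 2, every answer to client $i$ is $g_i$, and $\langle e,\bar x^t\rangle\ge0$. Hence $\|\nabla f(\bar x^t)\|=2\epsilon$ forever, a contradiction. So $\theta=\mathbf1$.

Pass to a further subsequence with $\eta/\epsilon\to\tau\in[0,\infty]$. Choose $a_0\in[0,2)$ such that
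$$
a_0^2+\min\{L'\tau\bar d,\,2\}^2>1. \tag{11}
$$
Put $a=a_0\epsilon$ and $\ell=\sqrt\epsilon$. By Fact 3, choose unit vectors $n_i\to b_i/r_i$ with
$$
\sum_i\eta_i\sqrt{r_i^2-a^2}\;n_i=0. \tag{12}
$$
We use coordinates $(u,v,w)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R$, and the losses ignore any others.

**Step 2: a slope that looks linear to each client.** The following is Hopf's formula for the eikonal equation, with a linear term removed. For $|s|\le R_1+1$, let
$$
E_i(s,v)=\max_{a\le\alpha\le2\epsilon}\Big\{s\big(\sqrt{r_i^2-\alpha^2}-r_i\big)-\alpha(v-5\ell)-\frac{\alpha^2}{2\ell}\Big\}.
$$
For small $\epsilon$, the maximand is $1/(2\ell)$-strongly concave in $\alpha$. Its derivative is
$$
-\frac{s\alpha}{\sqrt{r_i^2-\alpha^2}}-(v-5\ell)-\frac\alpha\ell. \tag{13}
$$
The maximizer $\alpha_i(s,v)$ is therefore $O(\ell)$-Lipschitz. It equals $2\epsilon$ for $v\le2\ell$ and equals $a$ for $v\ge6\ell$. It follows that $\nabla E_i$ has size $O(\epsilon)$ and is $O(\ell)$-Lipschitz. Taking $\alpha=a$ shows that $E_i\ge-av-o(1)$.

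Fix a smooth map $\pi:\mathbb R\to[-R_1-1,R_1+1]$ with bounded derivatives that is the identity on $[-R_1,R_1]$. Define
$$
\phi_i(u,v)=r_i\langle n_i,u\rangle+E_i\big(\pi(\langle n_i,u\rangle),v\big).
$$
For $\|u\|\le R_1$, its gradient in $(u,v,w)$ is
$$
g_i(u,v)=\big(\sqrt{r_i^2-\alpha^2}\,n_i,\,-\alpha,\,0\big),\qquad\alpha=\alpha_i\big(\pi(\langle n_i,u\rangle),v\big).
$$
This vector has norm exactly $r_i$. Moving along it leaves (13) unchanged at the maximizer. Hence, within $\|u\|\le R_1$, the gradient is constant on the line through a point in the direction of its gradient.

**Step 3: an auxiliary run.** Start at $0$ and let client $i$ take the step $\eta_ig_i(u_i^t,v_i^t)$ in (1). Then $w_i^t=0$. The mean $\bar v^t$ is nondecreasing, with increments $O(\epsilon)$, and $v_i^t-\bar v^t=O(\epsilon)$.

By (12) and $a\le\alpha_i\le2\epsilon$,
$$
\|\bar u^{t+1}-\bar u^t\|\le O(\epsilon)\,(\bar v^{t+1}-\bar v^t).
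$$
The left side vanishes once $\bar v^t\ge7\ell$. Thus $\bar u^t=O(\epsilon\ell)$ for all $t$.

The $u$-parts of the steps form the matrix $\eta(B+o(1))$. Summing the gossip recursion gives
$$
u_i^t-\bar u^t=-\eta\big[(GB)_i+O(\lambda^t)+o(1)\big].
$$
Let $\varrho_i(u)$ be the distance from $u$ to the line $-\eta(GB)_i+\mathbb Rn_i$. If $\bar v^t\ge\ell/2$, then $t=\Omega(1/\ell)$, which tends to infinity. So there is a positive $\delta=o(\eta+\epsilon)$ such that
$$
\varrho_i(u_i^t)\le\delta\ \text{ whenever }\bar v^t\ge\ell/2,\qquad
\varrho_i(\bar u^t)=\eta\,d_i(B)+o(\eta+\epsilon). \tag{14}
$$

**Step 4: a gradient that no client sees.** Using d'Alembert's formula for the wave equation, define
$$
\vartheta(s)=\min\{L'(|s|-\delta)_+,\,2m\epsilon\},\qquad
\chi(s,w)=\frac12\int_{s-w}^{s+w}\vartheta(z)\,dz .
$$
Since $\vartheta$ is even and $L'$-Lipschitz, $|\partial_s\chi|\le L'|s|$. Hence $\chi(\varrho_i(u),w)$ has a continuous gradient, which is locally Lipschitz where $s=\varrho_i(u)>0$. Almost everywhere, the eigenvalues of its Hessian are among
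$$
\vartheta'(s+w),\quad-\vartheta'(s-w),\quad\partial_s\chi/s,\quad0 .
$$
So this function is $L'$-smooth.

Fix smooth cutoffs $\omega_1,\omega_2$ with values in $[0,1]$. Let $\omega_1=0$ on $(-\infty,1]$ and $\omega_1=1$ on $[2,\infty)$. Let $\omega_2$ have compact support and $\omega_2(0)=1$. Put
$$
J_i(u,v,w)=\omega_1(v/\ell)\,\omega_2(w/\ell)\,\chi(\varrho_i(u),w).
$$
On the support of the cutoffs, $\chi=O(\epsilon\ell)$ and $\nabla\chi=O(\epsilon)$. By the product rule, $J_i$ is $(L'+O(\ell))$-smooth, and both $J_i$ and $\nabla J_i$ are $o(1)$. On the hyperplane $w=0$,
$$
\nabla J_i=\big(0,\,0,\,\omega_1(v/\ell)\,\vartheta(\varrho_i(u))\big). \tag{15}
$$

**Step 5: the instance.** Let $\zeta=\frac1m\sum_ir_in_i=o(1)$ and $V=\Delta'/a$. Define
$$
f_i=\phi_i+J_i+\|\zeta\|\,\psi(\|u\|-R_1)+a\,\psi(v-V-1).
$$
If $a=0$, take $V=\infty$ and omit the last term.

Each $f_i$ is $(L'+o(1))$-smooth, and $\nabla f_i=(b_i,0,0)+o(1)$. Also $f(0)=o(1)$. The bounds $E_i\ge-av-o(1)$ and $\psi(t)\ge t-\frac12$ give $f\ge-\Delta'-o(1)$. So these losses form an instance for small $\epsilon$.

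While $\bar v^t\le V$, the actual run equals the auxiliary run. We check this by induction over rounds and over the queries within a round. By Fact 1, each query of client $i$ lies on the line through $x_i^t$ in the direction $g_i(u_i^t,v_i^t)$, within distance $R$. It therefore has
$$
w=0,\qquad\|u\|\le R_1,\qquad v=\bar v^t+O(\epsilon),\qquad\varrho_i(u)=\varrho_i(u_i^t).
$$
Both $\psi$-terms are inactive there. By (14), either $v\le\ell$ or $\varrho_i(u)\le\delta$, so (15) vanishes. By Step 2, the answer is $g_i(u_i^t,v_i^t)$, which completes the induction.

**Step 6: counting rounds.** If $\bar v^t\le2\ell$, then $|\partial_vf(\bar x^t)|=2\epsilon$. If $2\ell\le\bar v^t\le V$, then $|\partial_vf(\bar x^t)|\ge a$, and (14) and (15) give
$$
\partial_wf(\bar x^t)=\frac1m\sum_i\vartheta(\varrho_i(\bar u^t))\ge\min\{L'\eta\bar d-o(\eta+\epsilon),\ 2\epsilon\}.
$$
By (11), $\|\nabla f(\bar x^t)\|>\epsilon$ as long as $\bar v^t\le V$.

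If $L'\tau\bar d>1$, we may take $a_0=0$, and the method never succeeds. So $L'\tau\bar d\le1$ and $a_0>0$. Once $\bar v^t\ge7\ell$, each round increases $\bar v^t$ by at most $\eta a$. Therefore
$$
T(\epsilon)\ge\frac{V-8\ell}{\eta a},\qquad\text{and so}\qquad
\liminf\epsilon^3T(\epsilon)\ge\frac{\Delta'}{\tau a_0^2},
$$
where a zero denominator means $+\infty$. Let $a_0^2$ decrease to $1-(L'\tau\bar d)^2$. Since
$$
\tau\big(1-(L'\tau\bar d)^2\big)\le\frac{2}{3\sqrt3\,L'\bar d},
$$
we obtain (10). Letting $L'\to L$, $\Delta'\to\Delta$ and $\bar d\to\beta\kappa$ completes the proof. ∎
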